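# Universality and Rigidity of Causal Additive Models with Unobserved Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal additive models with unobserved variables (CAM-UV) are used because additivity is expected to reveal more than conditional independence does. We show that, on a large class of distributions, it reveals nothing more. Every Bayesian network whose conditional log-densities have bounded derivatives is reproduced exactly, with all its interventional distributions, by a CAM-UV with the same causal graph. The causal functions are infinitely differentiable, every equation has a noise term with a density, and a variable with $d$ parents needs only $10d+24$ extra unobserved variables. Consequently, every CAM-UV with logistic or Student noise and causal functions with bounded derivatives has an observationally identical model in every causal order. We then show that restricting the tails reverses this conclusion. Suppose that the causal functions are affine outside a bounded interval and that each noise term is Gaussian plus a bounded term. Within this nonparametric class, the observed distribution generically determines the number of unobserved variables and the entire graph, even when only one variable is observed.

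## 1 Introduction

How much causal structure can be learned from observational data depends on what is assumed about the data generation process. With unrestricted causal functions, a directed acyclic graph (DAG) is determined at best up to Markov equivalence (Spirtes et al., 2000). Indeed, any conditional distribution can be generated from its conditioning variables and an independent noise (Hyvärinen and Pajunen, 1999). Additive noise removes this freedom when all variables are observed (Hoyer et al., 2009; Peters et al., 2014; Bühlmann et al., 2014).

Maeda and Shimizu (2021) introduced CAM-UV to retain this advantage in the presence of unobserved common causes and mediators. Their method leaves a pair undecided, drawing a dashed edge, if the pair is joined by an unobserved causal path or backdoor path. Their negative result concerns regression and independence tests. Pham et al. (2026) orient some dashed edges with the help of other observed variables. Cai et al. (2019) and Meier et al. (2025) study pairs joined through unobserved mediators, and regard the existence of a backward model as exceptional. Results that recover the unobserved variables themselves use graphical conditions (Adams et al., 2021; Kong et al., 2023) or a form of injectivity (Kivva et al., 2022).

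This leaves a basic question open: what does the observed distribution of a CAM-UV determine, by any method at all?

Our main answer is a representation theorem. Kolmogorov (1957) wrote every continuous function on a cube using only addition and univariate functions. His representation needs noiseless intermediate values, and its functions cannot in general be smooth (Vitushkin, 1954). We prove an exact counterpart for conditional distributions, in which every intermediate value is noisy and every function is smooth. It shows that identification needs assumptions beyond additivity. Our second answer is that assumptions on the tails suffice, and that they identify the unobserved part of the graph as well.

Our contributions are the following.

- We prove that CAM-UV contains every Bayesian network with bounded log-derivatives (Theorem 1). This gives the exact set of unconfounded causal graphs compatible with such a distribution (Corollary 1). It also shows that a dashed edge between two such variables cannot be oriented by any method (Corollary 2).
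- We prove generic identifiability of the entire DAG under tail restrictions (Theorem 2). The only graphical condition is that every unobserved variable has an observed descendant.
- We give a consistent estimator of that DAG which needs no bound on the number of unobserved variables (Proposition 1).

The proofs are collected in the Supplementary material.

## 2 Model definition

Let $X$ be the set of observed variables, $Y$ the finite set of unobserved variables, and $G$ a DAG on $V=X\cup Y$. A CAM-UV is a system

$$v_i=\sum_{j\in \mathrm{pa}(i)} f_{ij}(v_j)+n_i, \tag{1}$$

where the causal functions $f_{ij}$ are nonlinear and the external effects $n_i$ are mutually independent. We call it *smooth* if every $f_{ij}$ is $C^\infty$.

Write $v\rightsquigarrow x$ if there is a directed path from $v$ to $x$ with no observed intermediate vertex. The *causal graph of the observed variables* has an edge $x_j\to x_i$ when $x_j\rightsquigarrow x_i$. An *unobserved common cause* is a variable $y\in Y$ with $y\rightsquigarrow x$ for two different $x\in X$. An *unobserved causal path* (UCP) is a directed path between observed variables whose last intermediate vertex is unobserved.

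Maeda and Shimizu (2021) impose two conditions resembling faithfulness. We use them only when we say so, in the following form.

- **(F1)** Two variables that are both statistically dependent on the same external effect are mutually dependent.
- **(F2)** The same holds for the residuals of two distinct observed variables, each regressed additively on a set of other observed variables.

## 3 Identifiability

### 3.1 Unrestricted models

**Definition 1.** A positive $C^\infty$ function $k$ on a Euclidean space is *moderate* if $|\partial^\alpha k|\le C_\alpha k$ for every multi-index $\alpha$. Equivalently, every derivative of $\log k$ of positive order is bounded.

Products and quotients of moderate functions are moderate. So are marginals of a moderate density, because $k(v+h)\le e^{C|h|}k(v)$ justifies differentiation under the integral. Hence all conditional densities of a moderate density are moderate.

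**Example 1.** The logistic and Student densities are moderate. So is a Gaussian density contaminated by any positive proportion of a logistic one. Suppose that the external effects in (1) have moderate densities and that every derivative of positive order of every $f_{ij}$ is bounded. By the chain rule the joint density of $V$ is moderate, and therefore so is the density of $X$.

We generate a given conditional density in two steps. Lemma 1 compensates in advance for the noise in the first and last equations. Lemma 2 builds the equations in between. Throughout, "uniform" means uniform on $[0,1]$, and all noise terms are independent.

For $x\in\mathbb R^d$ and $A\ge1$, put

$$F_0(x)=2A\sum_{l=1}^d\sqrt{1+x_l^2},\qquad F_j(x)=F_0(x)+Ax_j\quad(1\le j\le d).$$

Let $\xi\in\mathbb R^N$, with $N=2d+2$, consist of two copies of each of $F_0(x),\dots,F_d(x)$, with a uniform noise added to every coordinate. Let $\Xi$ be the set of all possible values of $\xi$. It is a closed subset of $[0,\infty)^N$. Every coordinate is *proper* on $\Xi$, meaning that its sublevel sets are compact.

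**Lemma 1.** *Let $k(v\mid x)$ be a moderate conditional density on $\mathbb R\times\mathbb R^d$. For large $A$, there are a continuous positive conditional density $R(z\mid\xi)$ on $\mathbb R\times\Xi$ and a Laplace noise $n$ with the following property. For every $x$, if $z$ is drawn from $R(\cdot\mid\xi)$, then $z+n$ has density $k(\cdot\mid x)$.*

Next, let $u$ have density $2^{-l-1}$ on $[2l,2l+1]$ for $l=0,1,\dots$. Let $\ell$ be a smooth function equal to $l$ on $[2l,2l+1]$. With $m=N+2$ and uniform noises $U,U',U_0,U_1,\dots$, consider the system

$$
\begin{aligned}
y_k&=\xi_k+\ell(u)\qquad(1\le k\le N),\\
y_{N+1}&=y_1^2+U,\qquad y_m=y_1^2+2\ell(u)+U',\\
w_0&=\alpha(y_m)+U_0,\\
w_q&=\sum_{k=1}^m\psi_{qk}(y_k)+\beta_q(y_m)+U_q\qquad(1\le q\le 4m+2),\\
z&=h(w_0)+\sum_{q=1}^{4m+2} g_q(w_q).
\end{aligned}\tag{2}
$$

**Lemma 2.** *For every continuous positive conditional density $R$ on $\mathbb R\times\Xi$, there are $C^\infty$ functions $\alpha,\psi_{qk},\beta_q,h,g_q$ such that, for every fixed $\xi\in\Xi$, the variable $z$ in (2) has density exactly $R(\cdot\mid\xi)$.*

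A system of fixed size therefore gives equality, and not only approximation. The proof exhausts $R$ by repeatedly subtracting something smaller that can be generated, as Keane and O'Brien (1994) do for Bernoulli factories. Doss (1977) treats noiseless superpositions on unbounded domains.

**Theorem 1 (universality).** *Let $H$ be any DAG with a moderate conditional density $k_i(v_i\mid v_{\mathrm{pa}(i)})$ at each vertex. For each vertex with $d\ge1$ parents, the incoming edges can be replaced by a block of $10d+24$ new unobserved variables so that:*

1. *the resulting system is a smooth CAM-UV, and all its external effects have densities;*
2. *edges enter the block only from the parents of $v_i$ in $H$, and leave it only for $v_i$;*
3. *the distribution of the original variables is exactly that of the given Bayesian network, both without intervention and under every intervention on the original variables.*

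*The roots of $H$ keep their distributions, and its other vertices have Laplace noise. Each block contains one copy of $u$, and its other variables have uniform noise.*

Some vertices of $H$ may themselves be unobserved. Thus any two moderate nonparametric models that agree on the observed distribution but disagree on a causal effect yield two smooth CAM-UVs that do the same.

**Corollary 1.** *Let $P$ be a distribution of $X$ with a moderate density.*

*(a) A DAG $H$ on $X$ is the causal graph of a smooth CAM-UV that generates $P$ without unobserved common causes if and only if $P$ factorizes according to $H$. In particular, every causal order is possible.*

*(b) $P$ is also generated by a smooth CAM-UV in which no observed variable is an ancestor of another.*

This applies to every model in Example 1. No choice of the true parameters, however generic, escapes it.

**Example 2.** Let $x_2=\tanh x_1+n_2$, with $x_1$ and $n_2$ logistic. Residual tests return $x_1\to x_2$. Yet a smooth CAM-UV with a UCP from $x_2$ to $x_1$ has exactly the same distribution. The reversed model violates (F2), so the usual orientation rests on (F2).

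For a dashed edge, (F1) and (F2) do not help.

**Corollary 2.** *Let $X=\{x_1,x_2\}$ have a moderate density. Suppose that $x_1-G_1(x_2)$ and $x_2-G_2(x_1)$ are dependent for all regression functions $G_1,G_2$, including zero, which is the condition for a dashed edge. Then the distribution is generated by a smooth CAM-UV with a UCP from $x_1$ to $x_2$, and by another with a UCP from $x_2$ to $x_1$. Both satisfy (F1) and (F2).*

### 3.2 Models with restricted tails

The functions constructed in Lemma 2 keep changing shape as their arguments grow, and moderate densities cannot have Gaussian tails. We now restrict both features.

**Assumption 1.** Every unobserved variable has an observed descendant. Every $f_{ij}$ is continuous, and for some $T$ it is affine with slope $b^+_{ij}$ on $[T,\infty)$ and affine with slope $b^-_{ij}$ on $(-\infty,-T]$. Every $n_i$ is the sum of an $N(0,\sigma_i^2)$ variable with $\sigma_i>0$ and an independent bounded variable $e_i$.

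The functions are arbitrary on $[-T,T]$, and neither $T$ nor the distributions of the $e_i$ are known. Natural cubic splines, univariate ReLU networks and purely Gaussian noise are all allowed.

**Definition 2.** Let $J$ be the set of variables that have children. For $\epsilon\in\{+1,-1\}^J$, put

$$B_\epsilon=(b_{ij}^{\epsilon_j}),\qquad \Omega_\epsilon=(I-B_\epsilon)^\top\mathrm{diag}(\sigma_i^{-2})(I-B_\epsilon),$$

where non-edges have slope zero. Let $Z^\epsilon\sim N(0,\Omega_\epsilon^{-1})$. For $S\subseteq J$, let $Z^{\epsilon,S}$ be $Z^\epsilon$ conditioned on $Z^\epsilon_S=0$, and let $\Sigma_{\epsilon,S}$ be the covariance matrix of $Z^{\epsilon,S}_X$. Let $K(S)$ be the union of the components that meet $X$ in the moral graph of $G$ with $S$ deleted.

The matrix $\Sigma_{\epsilon,S}$ is determined by the principal submatrix of $\Omega_\epsilon$ on $K(S)$. It therefore depends only on $K(S)$ and on the signs $\epsilon_j$ with $j\in K(S)$. We assume that there are no further coincidences.

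**Assumption 2.**

- **(G1)** $\Sigma_{\epsilon,S}=\Sigma_{\epsilon',S'}$ only if $K(S)=K(S')$ and $\epsilon=\epsilon'$ on $J\cap K(S)$.
- **(G2)** The $2^{|J|}$ numbers $\prod_j(\Omega_\epsilon)_{jj}$ are distinct.
- **(G3)** For each edge $j\to i$, both slopes $b^\pm_{ij}$ are nonzero, and $\mathrm{Corr}(Z_i^\epsilon,Z_j^\epsilon)^2$ changes, for some $\epsilon$, when $\epsilon_j$ is flipped.

**Lemma 3.** *For every graph allowed by Assumption 1, Assumption 2 holds for all $(b^\pm_{ij},\sigma_i^2)$ outside a proper algebraic subset.*

Genericity thus concerns finitely many numbers. It places no restriction on the shapes of the functions on $[-T,T]$ or on the $e_i$.

**Definition 3.** An *orthant function* of dimension $k$ is a function

$$U(s)=\Pr(\zeta_j+sa_j>0\text{ for } j=1,\dots,k),$$

where $\zeta$ is a centered nondegenerate Gaussian vector with unit variances. We call the $a_j$ its *drifts*, and set $U=1$ for $k=0$. Let $\mathcal H_k$ be the real span of the orthant functions of dimension at most $k$, with $\mathcal H_{-1}=0$ and $\mathcal H=\bigcup_k\mathcal H_k$. Let $\mathcal R$ be the ring of entire functions that are real on $\mathbb R$ and bounded by $Ce^{C|s|}$ for some $C$.

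Fix $\tau\in\mathbb R^X$. For $Z=Z^{\epsilon,S}$, let $U_{\epsilon,S}$ be the orthant function with $\zeta_j=\epsilon_jZ_j/\mathrm{sd}(Z_j)$ and $a_j=\mathrm{Cov}(\zeta_j,\tau\cdot Z_X)$, for $j\in J\setminus S$.

**Lemma 4.** *Under Assumption 1,*

$$\mathbb E\,e^{s\tau\cdot x}=\sum_{\epsilon,S}E_{\epsilon,S}(s)\,\exp\!\big(\tfrac12s^2\tau^\top\Sigma_{\epsilon,S}\tau\big)\,U_{\epsilon,S}(s),\tag{3}$$

*where $E_{\epsilon,S}\in\mathcal R$ and $E_{\epsilon,\emptyset}>0$ on $\mathbb R$.*

**Lemma 5.** *If $U_1,\dots,U_r\in\mathcal H$ are linearly independent over $\mathbb R$, then the functions $e^{cs^2}U_l(s)$, for $c\in\mathbb R$ and $l\le r$, are linearly independent over $\mathcal R$.*

Equation (3) confines all the nonparametric unknowns to the coefficients $E_{\epsilon,S}$. Lemma 5 says that these coefficients cannot imitate the other factors, which carry the graph.

**Theorem 2 (rigidity).** *Suppose that two CAM-UVs satisfy Assumptions 1 and 2 and generate the same distribution of $X$. Then they have the same number of unobserved variables and, after these are relabeled, the same DAG on $V$. After each unobserved variable is multiplied by a nonzero constant, they also have the same $b^\pm_{ij}$ and $\sigma_i$.*

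Within this class, direct edges, unobserved mediators, unobserved common causes and all their combinations can be told apart.

**Example 3.** If $X=\{x\}$, the distribution of $x$ determines its entire ancestral graph. Gaussian noise alone would not give this. Split the Gaussian noise of $x$ into two independent parts. The sum of the first part and all the other terms has a smooth positive density. It is therefore distributed as $f(y)$, with $y$ Gaussian and $f$ smooth and increasing. So one unobserved variable always suffices if the tails of $f$ are unrestricted.

## 4 Model estimation

Suppose that Assumptions 1 and 2 hold and that the causal functions are Lipschitz. For each DAG $G$, exhaust the open set of parameters satisfying Assumption 2 by increasing compact sets $\Theta_r$. Let $\mathcal C(G,r)$ be the set of observed distributions of the models on $G$ for which $(b^\pm,\sigma^2)\in\Theta_r$, and for which $T$, $|e_i|$, $|f_{ij}(0)|$ and the Lipschitz constants are at most $r$.

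List these countably many classes in a fixed order. Given $n$ independent observations, return the graph of the first class containing a distribution function within uniform distance $n^{-1/3}$ of the empirical one. This is the selection device of Dembo and Peres (1994).

**Proposition 1.** *Almost surely, for all large $n$, this procedure returns the true DAG up to relabeling of the unobserved variables.*

The procedure establishes consistency only. We claim neither a sample complexity bound nor computational efficiency, and we report no experiments.

## 5 Conclusions

Once unobserved mediators are allowed, smooth causal additive models reproduce every moderate Bayesian network exactly. For such distributions, additivity by itself does not distinguish Markov equivalent graphs, and a dashed edge in a bivariate model is a limit of the data rather than of the method. If the true and competing models are instead generic, with affine tails and Gaussian noise up to a bounded term, the entire graph is determined.

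Theorem 1 does not cover Gaussian tails, and Theorem 2 does not cover saturating or polynomial causal functions. Locating the boundary between the two behaviors remains open, as does finding a practical estimator.

## References

- Adams, J., Hansen, N., and Zhang, K. (2021). Identification of partially observed linear causal models. *NeurIPS*.
- Bühlmann, P., Peters, J., and Ernest, J. (2014). CAM: Causal additive models, high-dimensional order search and penalized regression. *Ann. Statist.* 42.
- Cai, R., Qiao, J., Zhang, K., Zhang, Z., and Hao, Z. (2019). Causal discovery with cascade nonlinear additive noise models. *IJCAI*.
- Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* 22.
- Deneufchâtel, M., Duchamp, G., Hoang Ngoc Minh, V., and Solomon, A. (2011). Independence of hyperlogarithms over function fields via algebraic combinatorics. *Algebraic Informatics*.
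- Doss, R. (1977). A superposition theorem for unbounded continuous functions. *Trans. Amer. Math. Soc.* 233.
- Hoyer, P., Janzing, D., Mooij, J., Peters, J., and Schölkopf, B. (2009). Nonlinear causal discovery with additive noise models. *NIPS 21*.
- Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks* 12.
- Keane, M. and O'Brien, G. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4.
- Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific J. Math.* 11.
- Kivva, B., Rajendran, G., Ravikumar, P., and Aragam, B. (2022). Identifiability of deep generative models without auxiliary information. *NeurIPS*.
- Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114.
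- Kong, L., Huang, B., Xie, F., Xing, E., Chi, Y., and Zhang, K. (2023). Identification of nonlinear latent hierarchical models. *NeurIPS*.
- Lauritzen, S. (1996). *Graphical Models*. Oxford University Press.
- Maeda, T. N. and Shimizu, S. (2021). Causal additive models with unobserved variables. *UAI*. arXiv:2106.02234.
- Meier, D., Hiremath, S., Ghosal, P., and Gan, K. (2025). When additive noise meets unobserved mediators. arXiv:2506.23374.
- Peters, J., Mooij, J., Janzing, D., and Schölkopf, B. (2014). Causal discovery with continuous additive noise models. *JMLR* 15.
- Pham, T., Maeda, T. N., and Shimizu, S. (2026). Causal additive models with unobserved causal paths and backdoor paths. *AISTATS*. arXiv:2502.07646.
- Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd ed. MIT Press.
- Vitushkin, A. G. (1954). On Hilbert's thirteenth problem. *Dokl. Akad. Nauk SSSR* 95.

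---

# Supplementary material

## A Proofs

### A.1 Proof of Lemma 1

If $U,U'$ are independent and uniform, then $\min(U,U')$ has density $2(1-t)$ on $[0,1]$. Integration by parts gives, for every $C^1$ function $g$,

$$g(t)=\mathbb E\big[g(t+U)-\tfrac12g'(t+\min(U,U'))\big].\tag{4}$$

For $t=(t_0,\dots,t_d)$, put

$$\kappa(z\mid t)=k\big(z\mid (t_1-t_0)/A,\dots,(t_d-t_0)/A\big),$$

so that $\kappa(z\mid F(x))=k(z\mid x)$. In this proof, write $\xi_j,\xi_j'$ for the two noisy copies of $F_j(x)$. For $I\subseteq\{0,\dots,d\}$, let $t^I_j=\min(\xi_j,\xi'_j)$ if $j\in I$, and $t^I_j=\xi_j$ otherwise. With $\partial_I=\prod_{j\in I}\partial/\partial t_j$, define

$$R(z\mid\xi)=(1-\lambda^2\partial_z^2)\sum_I(-\tfrac12)^{|I|}(\partial_I\kappa)(z\mid t^I).$$

Applying (4) in each coordinate gives

$$\mathbb E[R(z\mid\xi)\mid x]=(1-\lambda^2\partial_z^2)k(z\mid x).$$

Convolution with the Laplace density $e^{-|z|/\lambda}/(2\lambda)$ inverts $1-\lambda^2\partial_z^2$, as the Fourier transform shows. This is the required identity.

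It remains to check that $R$ is a positive density. On $\Xi$ we have $\|t^I-t^\emptyset\|_\infty\le1$, and each derivative in $t$ contributes a factor $1/A$. Since $k$ is moderate,

$$R(z\mid\xi)=\big(1+O(A^{-1}+\lambda^2)\big)\,\kappa(z\mid t^\emptyset)$$

uniformly for $\lambda\le1$. Hence $R>0$ for large $A$ and small $\lambda$. Every term containing a derivative is integrable in $z$ and has integral zero, so $R$ integrates to one. ∎

### A.2 Proof of Lemma 2

We use Kolmogorov's (1957) theorem: every continuous function on a compact cube in $\mathbb R^m$ equals $\sum_{q=1}^{2m+1}G_q\big(\sum_k\Psi_{qk}(y_k)\big)$ for some continuous univariate functions $G_q,\Psi_{qk}$.

**Shells.** Write $\rho=y_m$ and $L=\ell(u)\in\{0,1,\dots\}$. The map $(\xi,L,U,U')\mapsto y$ is continuous. It is injective, because $\rho-y_1^2=2L+U'$ determines $L$. Every coordinate $y_k$ is proper on its domain. The map is therefore a homeomorphism onto a closed set $D$, and $\xi$ and $U$ are continuous functions of $y\in D$.

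By properness, we can successively choose $0=r_0<r_1<\cdots\to\infty$ and compact intervals $I_t$ with increasing right endpoints such that:

- the shell $D_t=\{y\in D:r_t\le\rho\le r_{t+1}\}$ is nonempty, compact and contained in $I_t^m$;
- $I_{t+2}$ lies to the right of $I_t$, at distance at least one.

Split the indices $q\ge1$ into two groups $Q_0,Q_1$ of size $2m+1$. At stage $t$ we use the group $Q_{t\bmod2}$ to determine $z$ on $D_t$. The other group will contribute zero there.

**The induction.** Let $C_t(\cdot\mid\xi)$ be the subprobability density of $z$ on the event $y\in D_t$. Its mass $p_t(\xi)=\Pr(y\in D_t\mid\xi)$ is continuous in $\xi$. It vanishes outside the compact set $\Xi_t$ of values of $\xi$ that occur in $D_t$. We maintain the following property:

$$R_t:=R-\sum_{t'<t}C_{t'}\ \text{ is positive and lower semicontinuous on }\mathbb R\times\Xi.\tag{5}$$

It holds for $t=0$. The variable $\rho$ has density at most one and unbounded support, so

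$$\int R_t(z\mid\xi)\,dz=\Pr(\rho\ge r_t\mid\xi)>p_t(\xi).$$

We also keep every $\psi_{qk}$ positive and every $\beta_q$ nondecreasing. Each $g_q$ will be a sum of compactly supported pieces, one for each stage of its group. At the start of stage $t$, for $q$ in the active group, $\beta_q$ is defined up to $r_t$, and $\beta_q(r_t)$ lies above the supports of the earlier pieces of $g_q$. For $t=0,1$ we take $\beta_q=0$ up to $r_t$. Initially $\alpha=-2$ on $(-\infty,0]$ and $h(w)=w$ on $(-\infty,-1]$.

**Step 1: a target below the remainder.** A positive lower semicontinuous function is an increasing limit of positive continuous functions. By monotone convergence and compactness of $\Xi_t$, there are a continuous function $0<\tilde R\le R_t$ and a number $B$ such that

$$M(\xi):=\int_{-B}^B\tilde R(z\mid\xi)\,dz>p_t(\xi)\quad\text{on }\Xi_t.$$

Thus $\theta:=\max_{\Xi_t}p_t/M<1$.

Let $\Phi(y)\in[-B,B]$ be the $U$-quantile of the density $\tilde R(\cdot\mid\xi)/M(\xi)$ on $[-B,B]$. It is continuous on $D_t$. Since $U$ is independent of $\rho$, the variable $\Phi$ has this density conditionally on $y\in D_t$.

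Let $0<\delta\le1$. Suppose that, on a subevent of $\{y\in D_t\}$ determined by $\rho$,

$$z=\Phi(y)+e+\delta U_0,\qquad |e|\le\delta^2,\tag{6}$$

where $e$ does not involve $U_0$. The contribution of this subevent to $C_t(z\mid\xi)$ is at most

$$\delta^{-1}\Pr\big(y\in D_t,\ z-\delta-\delta^2\le\Phi\le z+\delta^2\big)\le\theta(1+2\delta)\max_{|z'-z|\le2\delta}\tilde R(z'\mid\xi),$$

and it vanishes for $|z|>B+2$. On compact sets, $\tilde R$ is uniformly continuous and bounded away from zero. We can therefore fix $\delta$ so that this contribution is at most $\theta'R_t$, for some $\theta'<1$.

**Step 2: computing the target despite noise.** Extend $h$ smoothly up to $2t+1$, with $h'>0$ everywhere and $h'=\delta$ on $[2t,2t+1]$.

Extend $\Phi-h(2t)$ continuously from $D_t$ to $I_t^m$. By Kolmogorov's theorem and Weierstrass approximation, there are polynomials $G_q,\Psi_{qk}$, indexed by the active group, such that

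$$\Big|h(2t)+\sum_qG_q\Big(\sum_k\Psi_{qk}(y_k)\Big)-\Phi(y)\Big|\le\delta^2/2\quad\text{on }D_t.$$

By adding constants to the $\Psi_{qk}$ and shifting the $G_q$, we may take $\Psi_{qk}>0$ on $I_t$.

Choose $\Lambda$ so large that perturbing each inner sum by at most $1/\Lambda$ changes the outer sum by at most $\delta^2/2$. Put $\psi_{qk}=\Lambda\Psi_{qk}$ on $I_t$. Interpolate smoothly and positively across the gap from $I_{t-2}$; for $t<2$, extend to the left in the same way.

Let $g_q^*$ be smooth, compactly supported, and equal to $G_q(\cdot/\Lambda)$ on the range of $\sum_k\psi_{qk}(y_k)+U_q$ for $y\in I_t^m$. The new piece of $g_q$ is $g_q^*(\cdot-b)$. We choose $b>\beta_q(r_t)+1$ so large that the supports of the new pieces lie above every value that an active $w_q$ can take when $\rho\le r_t$. Finally, choose $b^+>b$ above these supports.

**Step 3: switching on and off.** For a small $\eta>0$, extend $\alpha$ and the active $\beta_q$ as smooth nondecreasing functions:

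- $\alpha$ rises from $2t-2$ to $2t$ on $[r_t,r_t+\eta]$, and stays at $2t$ until $r_{t+1}$;
- $\beta_q$ rises to $b$ on $[r_t,r_t+\eta]$, and stays at $b$ until $r_{t+1}-\eta$;
- $\beta_q$ then rises to $b^+$ by $r_{t+1}$, and stays at $b^+$ until $r_{t+2}$.

By the choice of $b$, a new piece vanishes on all earlier shells. Since $w_q\ge\beta_q(\rho)$, it also vanishes on all later shells. Hence only the pieces of stage $t$ contribute on $D_t$, and later stages do not change $C_t$.

When $r_t+\eta\le\rho\le r_{t+1}-\eta$, Equation (6) holds, so this event contributes at most $\theta'R_t$.

The two transition intervals have total probability at most $2\eta$. On them, $z$ lies in a compact interval that does not depend on $\eta$. Given all noises except $U_0$, its density is at most $1/\min_{[2t-2,\,2t+1]}h'$. Their contribution is therefore $O(\eta)$, with support in a fixed compact subset of $\mathbb R\times\Xi$. On that set $R_t$ has a positive minimum. For small $\eta$ we obtain $C_t<R_t$ everywhere.

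To verify semicontinuity, write $\zeta=\sum_qg_q(w_q)$. The version of $C_t$ just bounded is

$$\mathbb E\Big[\mathbf 1\{r_t\le\rho\le r_{t+1}\}\,\mathbf 1\{h(\alpha(\rho))\le z-\zeta\le h(\alpha(\rho)+1)\}\,(h^{-1})'(z-\zeta)\Big].$$

The integrand is uniformly bounded and, for fixed noise values, upper semicontinuous in $(z,\xi)$. By the reverse Fatou lemma, $C_t$ is upper semicontinuous. This proves (5) for $t+1$.

**Conclusion.** Each bounded interval of arguments is affected by only finitely many stages, so the resulting functions are $C^\infty$ on $\mathbb R$. The density of $z$ is $\sum_tC_t\le R$. Both sides integrate to one, so for every $\xi$ they agree almost everywhere in $z$. ∎

### A.3 Proof of Theorem 1

At each nonroot vertex, apply Lemma 1 to $k_i$ and then Lemma 2 to the resulting $R$. Substitute the definition of $\xi$ into (2), and put $v_i=z+n$.

The first $N$ equations now read $y_k=F_j(v_{\mathrm{pa}(i)})+\ell(u)+\text{uniform noise}$. Each $F_j$ is a sum of nonlinear univariate functions, so all the equations have the form (1). The free interpolations in A.2 can be chosen so that no causal function is affine.

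The new variables are $u$, $y_1,\dots,y_m$ and $w_0,\dots,w_{4m+2}$. There are $5m+4=10d+24$ of them. For every value of the parents, the block generates $v_i$ with density $k_i$. Different blocks use independent noises. Hence the original variables obey the given factorization, and its truncation under any intervention. ∎

### A.4 Proofs of Corollaries 1 and 2

**Corollary 1(a).** If $P$ factorizes according to $H$, its conditional densities are moderate, and Theorem 1 applies. Conversely, suppose that there is no unobserved common cause. Then each observed variable is a function of its parents in $H$ and of a set of external effects, and these sets are disjoint. Hence $P$ factorizes according to $H$.

**Corollary 1(b).** Let $p$ be the density of $P$. For small $\lambda$, the function $\mu=\prod_i(1-\lambda^2\partial_i^2)p$ is at least $p/2$ and is a moderate density. Put $\phi(t)=2t+\sin t$. The density $\mu(\phi(y_1),\phi(y_2),\dots)\prod_i\phi'(y_i)$ is also moderate. Generate unobserved variables $y_i$ with this density by Theorem 1. Then set $x_i=\phi(y_i)+n_i$, with independent Laplace noises of scale $\lambda$. The vector $x$ has density $p$.

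**Corollary 2.** Apply Theorem 1 in either direction. Condition (F2) holds because the hypothesis makes its conclusion true. Condition (F1) is automatic for a pair containing a root, since a root equals its own external effect.

Let $a$ be a block variable other than $u$. By construction, $a$ is bounded when $\rho$ is bounded, and $a\to\infty$ uniformly as $\rho\to\infty$. So on an event $\{a\le c\}$ of positive probability, $z$ and all the block variables are bounded. Unconditionally, each of them is unbounded. Thus $a$ is dependent on each of them. It is also dependent on $z+n$, because the Laplace characteristic function has no zeros. This covers all the remaining pairs. ∎

### A.5 Proof of Lemma 3

It suffices to show that none of the finitely many excluded identities between rational functions holds identically.

For (G3), set all slopes except $b^+_{ij}$ to zero. For (G2), observe that

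$$(\Omega_\epsilon)_{jj}=\sigma_j^{-2}+\sum_i(b_{ij}^{\epsilon_j})^2\sigma_i^{-2}.\tag{7}$$

The products for different $\epsilon$ therefore involve different parameters.

For (G1), suppose that the two sets, or the signs on them, differ. Sinks are observed and belong to both sets. By symmetry, there is $j\in J\cap K(S)$ such that $j\notin K(S')$ or $\epsilon_j\ne\epsilon'_j$. Let $i$ be a child of $j$, and put $b=b^{\epsilon_j}_{ij}$. Then $\Sigma_{\epsilon',S'}$ does not depend on $b$.

Let $Z=Z^\epsilon$, and let $r_i=((I-B_\epsilon)Z)_i$ be its $i$th noise. Differentiating the inverse of the precision matrix gives

$$\partial_b\Sigma_{\epsilon,S}=\sigma_i^{-2}(pq^\top+qp^\top),\qquad p=\mathrm{Cov}(Z_X,Z_j\mid Z_S),\quad q=\mathrm{Cov}(Z_X,r_i\mid Z_S).$$

This matrix is nonzero whenever $p\ne0$ and $q\ne0$.

We use two standard facts. First, d-separation is separation in the moral graph of the relevant ancestral set (Lauritzen, 1996, Proposition 3.25), and here that set is the whole graph. Second, d-connected variables in a linear Gaussian model have nonzero conditional covariance for almost all parameters (Spirtes et al., 2000, Theorem 3.2). Since $j\in K(S)$, these facts give $p\ne0$ generically.

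For $q$, let part of $r_i$ come from a new root $o$ whose only child is $i$. In the moral graph, $o$ is adjacent to $j$. Hence $\mathrm{Cov}(Z_X,o\mid Z_S)$ is generically nonzero. It is a scalar multiple of $q$, so $q\ne0$ generically. ∎

### A.6 Proof of Lemma 4

For $Z=Z^{\epsilon,S}$ and $t\in\mathbb R^V$, put

$$\Gamma_{\epsilon,S}(t;s)=\mathbb E\big[e^{s\tau\cdot Z_X}\mathbf 1\{\epsilon_j(Z_j+t_j)>0\text{ for all }j\in J\setminus S\}\big].$$

Exponential tilting gives $\Gamma_{\epsilon,S}(0;s)=\exp(\frac12s^2\tau^\top\Sigma_{\epsilon,S}\tau)\,U_{\epsilon,S}(s)$. We call

$$\int e^{cs}\,\Gamma_{\epsilon,S}(t;s)\,d\nu(t,c)$$

a *term of type* $(\epsilon,S)$ if $\nu$ is a finite signed measure with compact support.

Given $e=(e_i)$, the density of $v$ is proportional to

$$\exp\Big(-\sum_i\big(v_i-\textstyle\sum_jf_{ij}(v_j)-e_i\big)^2/(2\sigma_i^2)\Big).$$

Partition the space according to the set $S=\{j\in J:|v_j|\le T\}$ and the signs $\epsilon_j$ of the other coordinates in $J$. On one part, fix $v_S$ and $e$. The density is then a multiple of the density of a translate of $Z^{\epsilon,S}$. The multiple and the translation are bounded functions of $(v_S,e)$. Each part thus contributes a term of type $(\epsilon,S)$ to $\mathbb Ee^{s\tau\cdot x}$. For $S=\emptyset$, its measure $\nu$ is positive and nonzero.

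For $j\in J\setminus S$, let $p_j$ be the density of $Z_j$, and put $\kappa=\mathrm{Cov}(Z,Z_j)/\mathrm{Var}(Z_j)$. Conditioning on $Z_j=-t_j$ gives

$$\partial_{t_j}\Gamma_{\epsilon,S}(t;s)=\epsilon_j\,p_j(t_j)\,e^{-st_j\tau\cdot\kappa_X}\,\Gamma_{\epsilon,S\cup\{j\}}(t-t_j\kappa;s).$$

Integrate along the segment from $0$ to $t$. A term of type $(\epsilon,S)$ then equals $\big(\int e^{cs}d\nu\big)\Gamma_{\epsilon,S}(0;s)$ plus terms of types $(\epsilon,S\cup\{j\})$. The factor $\int e^{cs}d\nu$ belongs to $\mathcal R$. Repeating this until $S=J$ gives (3). No new term with $S=\emptyset$ is created, so $E_{\epsilon,\emptyset}>0$. ∎

### A.7 Proof of Lemma 5

Let $\varphi$ be the standard normal density. An orthant function satisfies

$$U'(s)=\sum_ja_j\,\varphi(a_js)\,U_j(s).\tag{8}$$

Here $U_j$ is obtained by conditioning on $\zeta_j=-sa_j$. It is an orthant function of dimension $k-1$, with drifts

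$$a_{l|j}=\frac{a_l-\rho_{jl}a_j}{\sqrt{1-\rho_{jl}^2}},\qquad \rho_{jl}=\mathrm{Corr}(\zeta_j,\zeta_l).\tag{9}$$

Let $\mathcal G$ be the real span of the functions $e^{cs^2}$ with $c<0$. Step 2 below adapts Liouville's theorem that the Gaussian integral is not elementary. Step 3 is the usual independence argument for iterated integrals (Deneufchâtel et al., 2011).

**Step 1.** *A nonzero $E\in\mathcal R$ cannot be $O(e^{-cs^2})$ on a real half-line, for any $c>0$.*

Otherwise $E(s)E(-s)$ would be of exponential type, with Gaussian decay on the whole line. Its Fourier transform would be entire and, by the Paley–Wiener theorem, compactly supported. It would therefore vanish, a contradiction.

By considering the largest exponent, it follows that the functions $e^{cs^2}$ are linearly independent over $\mathcal R$. Every nonzero finite sum $\sum_cE_ce^{cs^2}$ thus has a well-defined leading term. Let $\mathcal F$ be the field of quotients of such sums. It is closed under differentiation.

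**Step 2.** *If $\beta\in\mathcal F$ and $\beta'\in\mathcal G$, then $\beta$ is constant.*

Suppose not. Write $\beta=P/Q$, with leading terms $pe^{c_1s^2}$ and $qe^{c_2s^2}$, and put $\beta_0=(p/q)e^{(c_1-c_2)s^2}$. If $\beta_0$ is constant, subtract that constant from $\beta$. This makes $c_1<c_2$, so by Step 1 we may assume that $\beta_0$ is not constant.

Comparing leading terms in $P'Q-PQ'=\beta'Q^2$ gives $\beta_0'=Ce^{cs^2}$, with $C\ne0$ and $c=c_1-c_2<0$. Hence $\beta_0$ has a nonzero limit at $+\infty$ or at $-\infty$. On that half-line, $q=pe^{cs^2}/\beta_0$ has Gaussian decay. This contradicts Step 1.

**Step 3.** Choose a real basis of $\mathcal H$ by successively extending bases of $\mathcal H_0,\mathcal H_1,\dots$. The *level* of a basis element is the stage at which it is added. It suffices to show that this basis is linearly independent over $\mathcal F$.

Suppose that $\sum_b\alpha_bb=0$ is a nontrivial relation. Choose one whose highest level is minimal and which, subject to this, has the fewest terms of that level. Normalize one coefficient of that level to one.

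By (8), each $b'$ is a combination of basis elements of lower level, with coefficients in $\mathcal G$. The differentiated relation has fewer terms of the highest level, so all its coefficients vanish.

Now descend through the levels. If the coefficients $\alpha_b$ above some level are constant, the differentiated relation shows that $\alpha_b'\in\mathcal G$ at that level. By Step 2, these $\alpha_b$ are constant too. Thus the original relation has real coefficients, a contradiction. ∎

### A.8 Proof of Theorem 2

In this proof, primes refer to the second model. Choose $\tau$ so that $\Sigma\mapsto\tau^\top\Sigma\tau$ is injective on the finite set of matrices $\Sigma_{\epsilon,S}$ of both models.

**Preliminaries.** By Lemma 5 and (8), the formula

$$\frac{dU}{ds}=\sum_{c>0}c\,\varphi(cs)\,D_cU$$

defines linear maps $D_c:\mathcal H_k\to\mathcal H_{k-1}$. For an orthant function, $D_cU=\sum_{j:|a_j|=c}\mathrm{sign}(a_j)U_j$.

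Fix $\epsilon$. Write $\nu_S=\tau^\top\Sigma_{\epsilon,S}\tau$, and let $a_{j|S}$ be the drifts of $U_{\epsilon,S}$. Gaussian conditioning gives

$$(U_{\epsilon,S})_j=U_{\epsilon,S\cup\{j\}},\qquad a_{j|S}^2=\nu_S-\nu_{S\cup\{j\}}.$$

By (G1), $a_{j|S}\ne0$ whenever $j\in J\cap K(S)$. We also have

$$\nu_S=\nu_{\tilde S}\ \Longrightarrow\ \nu_S=\nu_{S\cap \tilde S}.\tag{10}$$

Indeed, (G1) gives $K(S)=K(\tilde S)=:K$. Both $S$ and $\tilde S$ contain $X\setminus K$ and all the moral neighbors of $K$ outside $K$. So does their intersection, and therefore $K(S\cap\tilde S)=K$.

By (10), the nonzero drifts of $U_{\epsilon,S}$ have distinct absolute values. Hence

$$D_{|a_{j|S}|}U_{\epsilon,S}=\mathrm{sign}(a_{j|S})\,U_{\epsilon,S\cup\{j\}}\qquad\text{whenever }a_{j|S}\ne0.\tag{11}$$

**Step 1: matching the sign vectors.** If $S$ is an initial segment of $J$ in a causal order, every other vertex has a directed path to a sink avoiding $S$. So $K(S)=V\setminus S$. Applying (11) along this order sends $U_{\epsilon,\emptyset}$ to $\pm1$ in $|J|$ steps. Therefore $U_{\epsilon,\emptyset}\notin\mathcal H_{|J|-1}$.

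Group the terms of (3) by their Gaussian exponent. By Lemma 5, the observed distribution determines each grouped coefficient. By (G1), the coefficient belonging to $\Sigma_{\epsilon,\emptyset}$ is the single product $E_{\epsilon,\emptyset}U_{\epsilon,\emptyset}$. By Lemma 5 again, this product lies outside the $\mathcal R$-span of $\mathcal H_{|J|-1}$. All the other grouped coefficients lie inside that span.

Consequently $|J|=|J'|$, and there is a bijection $\epsilon\mapsto\epsilon'$ such that

$$\Sigma_{\epsilon,\emptyset}=\Sigma'_{\epsilon',\emptyset},\qquad E_{\epsilon,\emptyset}U_{\epsilon,\emptyset}=E'_{\epsilon',\emptyset}U'_{\epsilon',\emptyset}.$$

Lemma 5 shows that the two orthant functions are proportional. The factor is positive, since orthant functions are positive.

**Step 2: recovering the correlations for one sign vector.** Fix $\epsilon$. Since $K(\emptyset)=V$, all the drifts $a_j=a_{j|\emptyset}$ are nonzero. By (11), there is a bijection $\pi_\epsilon:J\to J'$ that matches these drifts, including their signs, and matches the functions $U_{\epsilon,\{j\}}$ up to the same positive factor. Within this step we identify $j$ with $\pi_\epsilon(j)$.

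We have $\nu_j=\nu_j'$, so $\Sigma_{\epsilon,\{j\}}=\Sigma'_{\epsilon',\{j\}}$. The vector $\gamma_j=\mathrm{Cov}(Z^\epsilon_X,\zeta_j)$ satisfies

$$\gamma_j\gamma_j^\top=\Sigma_{\epsilon,\emptyset}-\Sigma_{\epsilon,\{j\}},\qquad \tau\cdot\gamma_j=a_j\ne0.$$

Hence $\gamma_j=\gamma_j'$.

Applying (11) once more shows that, for each $j$, the sets of nonzero drifts $a_{l|j}$ agree in the two models. We claim that their indices agree too.

Suppose that $0\ne a_{l|j}=a'_{r|j}$ with $r\ne l$. Then $\nu_{\{j,l\}}=\nu'_{\{j,r\}}<\nu_j$. Matching the drifts after conditioning on $l$ also gives $\nu_{\{j,l\}}=\nu'_S$ for some $S\ni l$ with $|S|\le2$; we take $S=\{l\}$ if $a_{j|l}=0$. By (10), this common value equals $\nu'_{S\cap\{j,r\}}$. The intersection has at most one element. It is neither empty nor $\{j\}$, because the value is less than $\nu_j$. Thus $\nu_{\{j,l\}}=\nu'_r=\nu_r$. Now (10) in the first model gives $\nu_{\{j,l\}}=\nu_\emptyset$, a contradiction.

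By symmetry, $a_{l|j}=a'_{l|j}$ for all $l\ne j$, including the zero drifts. Equation (9) yields

$$\rho_{jl}=\frac{a_ja_l-a_{j|l}\,a_{l|j}}{a_j^2+a_{l|j}^2},$$

so the correlations agree. The Gaussian vector $(Z_X^\epsilon,(\zeta_j)_{j\in J})$ therefore has the same distribution in both models.

A vertex $j\in J$ is the observed variable $x_i$ exactly when $\mathrm{Corr}(\zeta_j,Z_i^\epsilon)=\pm1$, and the sign is then $\epsilon_j$. Hence $\pi_\epsilon$ preserves the observed variables and their signs. It extends by the identity on sinks to a bijection $V\to V'$. In particular, $Z^\epsilon$ and $Z'^{\epsilon'}$ agree in distribution up to permutation and rescaling of coordinates.

**Step 3: one relabeling works for all sign vectors.** The number

$$\Delta(\epsilon)=\sum_j\log(\Omega_\epsilon)_{jj}-\log\det\Omega_\epsilon$$

is invariant under permutation and rescaling of coordinates. So $\Delta(\epsilon)=\Delta'(\epsilon')$.

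Since $\det\Omega_\epsilon=\prod_j\sigma_j^{-2}$, Equation (7) gives $\Delta(\epsilon)=c+\sum_{j\in J}\epsilon_jd_j$ for some constants. The values $\Delta-\min\Delta$ are the subset sums of the numbers $2|d_j|$, and they are distinct by (G2). They determine these numbers in increasing order: the next one is the least value that is not a subset sum of those already found. Thus there are a fixed bijection $\pi:J\to J'$ and fixed signs $\theta_j$ such that

$$\epsilon'_{\pi(j)}=\theta_j\epsilon_j\quad\text{for all }\epsilon.$$

We show that $\pi_\epsilon=\pi$. Put $N_j=J\setminus K(\{j\})$. This set contains $j$. Its other elements are ancestors of $j$, because any other vertex has a directed path to a sink avoiding $j$.

Consider the sign vectors $\tilde\epsilon$ for which $\Sigma_{\epsilon,\{j\}}$ occurs among the matrices $\Sigma_{\tilde\epsilon,\{l\}}$, $l\in J$. By (G1), these are exactly the vectors that agree with $\epsilon$ outside $N_j$. By Step 2, the matching of sign vectors carries this set onto the corresponding set for $\epsilon'$ and $\pi_\epsilon(j)$. Hence

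$$\pi(N_j)=N'_{\pi_\epsilon(j)}\ni\pi_\epsilon(j).$$

The permutation $\pi^{-1}\pi_\epsilon$ therefore sends every vertex to itself or to an ancestor. By acyclicity it is the identity.

**Step 4: recovering the edges.** Relabel the unobserved variables of the second model by $\pi$, and multiply them by the signs $\theta_j$. Now $Z^\epsilon$ and $Z'^\epsilon$ have the same correlation matrix for every $\epsilon$.

Let $j\to i$ be an edge of $G$. By (G3), the correlation of this pair depends on $\epsilon_j$. So $j$ is an ancestor of $i$ in $G'$, since otherwise the distribution of the pair would not involve any slope leaving $j$. A causal order of $G'$ is therefore also a causal order of $G$.

Regress each coordinate of $Z^\epsilon$ on its predecessors in this order. The coefficients are $b_{ij}^{\epsilon_j}$, and the residual variances are $\sigma_i^2$. The numbers $b_{ij}^{\epsilon_j}\sigma_j/\sigma_i$ depend only on the correlation matrix, so they agree in the two models. By (G3) they are nonzero exactly on the edges. Hence $G=G'$.

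The observed coordinates have equal variances, so their $\sigma_i$ agree. After each unobserved variable is rescaled to have $\sigma_i=1$, all the slopes agree as well. ∎

### A.9 Proof of Proposition 1

Every sequence of models in one class has a subsequence along which the causal functions converge locally uniformly and the noises converge in distribution. This follows from the Arzelà–Ascoli and Prokhorov theorems. The limit belongs to the same class. The observed distributions converge weakly to a distribution with a density, so their distribution functions converge uniformly. Each class is therefore compact in the uniform distance.

Consider the first class that contains the true distribution. By Theorem 2, its graph is the true one. The finitely many earlier classes are at positive distance from the true distribution. The empirical distribution function has uniform error $O(\sqrt{\log\log n/n})$ almost surely (Kiefer, 1961). For all large $n$, the earlier classes are therefore rejected and this class is accepted. ∎
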